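\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{formaltheorem}{Formal Theorem}
\renewcommand{\theformaltheorem}{\Alph{formaltheorem}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tL}{\tilde L}
\newcommand{\tPhi}{\tilde\Phi}
\DeclareMathOperator{\dist}{dist}
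\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A short proof of the singular limit\\ of gradient descent with noise injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shalova, Schlichting, and Peletier showed that noisy gradient descent, suitably accelerated,
converges to a gradient flow or to a diffusion on the zero-loss manifold. Their proofs rest on
Katzenberger's theorem for semimartingales with a large drift. We prove both limits directly.

In the non-degenerate case the slow motion is obtained from one Taylor expansion of one Lyapunov
function, followed by Markov's inequality. In the degenerate case a single inequality for test
functions gives both the confinement to the manifold and the limiting martingale problem. Neither
proof uses a rate of attraction, a functional central limit theorem, or convergence of stochastic
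integrals.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Noise injection}

Let $L\ge0$ be a loss function on $\R^m$ whose zero set $\Gamma$ is a manifold. Dropout, label
noise, and minibatching all replace gradient descent for $L$ by an iteration
\begin{equation}\label{eq:NGD}
w_{k+1}=w_k-\alpha\nabla_w\hat L(w_k,\eta_k),\qquad \hat L(w,0)=L(w),
\end{equation}
in which the $\eta_k$ have independent centered coordinates of variance $\sigma^2$. The iterates
approach $\Gamma$ within about $1/\alpha$ steps and then move along it much more slowly. Shalova,
Schlichting, and Peletier~\cite[Theorems~4.1 and~4.7]{SSP} identified this slow motion. They
verify the hypotheses of a theorem of Katzenberger~\cite[Theorem~6.3]{Kat}, which performs the
singular limit, and then determine the limit of the driving semimartingale. The purpose of this
paper is to replace all of this, including Katzenberger's theorem, by a direct computation.

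Throughout, $\Phi(w)\in\Gamma$ is the end point of the gradient flow of $L$ started at $w$, and
$P$ is the orthogonal projection onto the tangent space of $\Gamma$.

\subsection{The non-degenerate case}

\begin{formaltheorem}[Non-degenerate case, \cite{SSP}]
Let $\alpha,\sigma\to0$, and let each step take time $\alpha\sigma^2$. Then the iterates converge
to the solution on $\Gamma$ of $\dot z=-P\nabla\Reg(z)$, where
$\Reg(w):=\frac12\Delta_\eta\hat L(w,0)$.
\end{formaltheorem}

The rigorous version is Theorem~\ref{th:A}. Its proof can be seen on the averaged equation
$\dot w=-\lambda\nabla L(w)+b(w)$, where $\lambda=\sigma^{-2}$ and $b=-\nabla\Reg$. Put
$F=\partial\Phi\,b$, which equals $Pb$ on $\Gamma$, let $\dot z=F(z)$, and measure the distance
from $w$ to $z$ by
\begin{equation}\label{eq:V-intro}
V=L(w)+|\Phi(w)-z|^2 .
\end{equation}
Since $\partial\Phi\,\nabla L=0$ and $F$ is Lipschitz,
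\begin{align*}
\dot V&=-\lambda|\nabla L|^2+\nabla L\cdot b+2(\Phi(w)-z)\cdot(F(w)-F(z))\\
&\le CV+\bigl(q(w)-\lambda|\nabla L(w)|^2\bigr),\qquad q(w):=\nabla L\cdot b+C|w-\Phi(w)|^2 .
\end{align*}
The function $q$ vanishes wherever $\nabla L$ does. By compactness alone, the bracket is at most
$o(1)$ as $\lambda\to\infty$, so $V$ stays small once it is small. This one estimate shows that
$w$ stays near $\Gamma$ and that it follows $z$. It survives the passage to~\eqref{eq:NGD},
because the discretization error is of size $\alpha^2|\nabla L|^2$ per step, while $L$ drops by
$\alpha|\nabla L|^2$.

\subsection{The degenerate case}

\begin{formaltheorem}[Degenerate case, \cite{SSP}]
Let $\nabla_w\hat L$ be a quadratic polynomial in $\eta$ without the terms $\eta_i^2$. Let
$\alpha\to0$, $\sigma\to\sigma_0\ge0$, and let each step take time $\alpha^2\sigma^2$. Then the
limit points of the iterates solve a stochastic differential equation on $\Gamma$.
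\end{formaltheorem}

The rigorous version is Theorem~\ref{th:B}. There is now no curve $z$ to compare with, so we use
test functions, and we add $\sqrt\alpha\,L$ to each of them. The added term tends to zero
uniformly, yet its decrease absorbs every error that vanishes on $\Gamma$. The test function
$L^2$ then confines the iterates to $\Gamma$, and the test functions $\pm\psi\circ\Phi$ give
tightness and the limiting equation.

\subsection{Contributions}

\begin{enumerate}
\item We prove \cite[Theorem~4.1]{SSP} in full: with unbounded noise, random initial data
anywhere in the attractive neighbourhood, exit times from arbitrary compact sets, and no relation
between the rates of $\alpha$ and $\sigma$. The proof uses no stochastic calculus and no
tightness criterion. One hypothesis of that theorem turns out to be unnecessary
(Remark~\ref{rem:A}).
\item We prove \cite[Theorem~4.7]{SSP} from the same preliminaries and two textbook facts, stated
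in Section~\ref{sec:tools}. Neither fact involves a large drift.
\item The printed statement of \cite[Theorem~4.7]{SSP} needs care in two places, a summation
convention and the integrability of the noise (Remark~\ref{rem:B}). Appendix~\ref{app} determines
the limit under the weakest reading of its hypotheses.
\end{enumerate}

\section{Related Work}

\paragraph{Processes forced onto a manifold.}
Applying $\Phi$ to remove the large drift, controlling the distance to $\Gamma$ by a Lyapunov
function, and subtracting the initial layer are all ideas of Katzenberger~\cite{Kat}; see
also~\cite{FN}. Li, Wang, and Arora~\cite{LWA} brought his theorem to stochastic gradient
descent, and the identities for $\partial\Phi$ in Lemma~\ref{l:Phi} can be found in their paper.
The setting and the two limit theorems treated here are those of~\cite{SSP}. Dai Pra and
Kern~\cite{DK} give a version of Katzenberger's theorem for Markov processes that is easier to
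apply, and deduce it from the original.

\paragraph{Proofs that avoid Katzenberger's theorem.}
The closest predecessor of our first proof is due to Boursier, Pesme, and Dragomir~\cite{BPD},
who treat deterministic gradient flow with small weight decay. They restart the flow at a junction
time, as we do in Lemma~\ref{l:layer}. They then use non-degeneracy of the Hessian to stay near
the manifold, and separately compare $\Phi(w)$ with the limit. The closest predecessor of our
second proof is due to Adeosun and Pfaffelhuber~\cite{AP}, who pass to the limit in the martingale
problem for test functions $\psi\circ\Phi$. In their abstract theorem tightness is a hypothesis,
and the process itself converges only in measure, which does not control exit times. Step-by-step
estimates of $\Phi(w_k)$ for particular algorithms appear in~\cite{ALP,WML,GLHA}; these give
quantitative bounds under stronger assumptions. We know of no earlier proof of the theorems
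of~\cite{SSP} that is independent of~\cite{Kat}.

\paragraph{Lyapunov functions and perturbed test functions.}
Adding a Lyapunov function for the fast variable to one for the slow variable is classical in
singular perturbation theory~\cite{SK}. Lemma~\ref{l:max} is a form of Kushner's finite-time
stability estimate~\cite{Kus67}, and Lemma~\ref{l:key} is a one-sided instance of the perturbed
test function method~\cite{Kus84}. What we add is the choice~\eqref{eq:V-intro}, the perturbation
$\sqrt\alpha\,L$, and the observation that with these choices compactness can replace every
quantitative stability estimate.

\section{Notation and Preliminaries}

Sections~\ref{sec:notation}--\ref{sec:gamma} describe the setting and the properties of $\Phi$.
Section~\ref{sec:tools} contains the probabilistic tools. Section~\ref{sec:layer} disposes of the
initial layer for both theorems at once.

\subsection{Notation}\label{sec:notation}

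All limits are taken as $n\to\infty$, and we usually omit the index $n$ from
$\alpha_n,\sigma_n,w^n_k$, and similar objects. Constants $C$ and the bounds expressed by
$\lesssim$, $O(\cdot)$, and $o(\cdot)$ are deterministic, and uniform in $k$ and in $w$ ranging
over a compact set. The arrow $\Rightarrow$ denotes convergence in distribution, so that
$X_n\Rightarrow0$ is convergence in probability. For events $G=G_n$, ``$X_n\Rightarrow0$ on $G$''
means $1_GX_n\Rightarrow0$. We write $D$ for the Skorokhod space of paths $[0,\infty)\to\R^m$,
$Y^\mu:=Y(\cdot\wedge\mu)$, $\partial\Phi$ for the Jacobian matrix, and
$\partial^2\Phi[\Sigma]:=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Phi$.

\subsection{Problem Setting}

Let $\hat L\in C^3(\R^m\times\R^d)$, with $L:=\hat L(\cdot,0)\ge0$. For each $n$ let
$\eta_{k,i}$, $k\ge0$, $1\le i\le d$, be i.i.d., centered, of variance $\sigma^2>0$, and
independent of $w_0$. Let $(w_k)$ solve~\eqref{eq:NGD} with step size $\alpha>0$. We write
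$\eta$ for a generic copy of the vector $\eta_k$, and $\zeta$ for one of its coordinates. Let
$\cF_k$ be generated by $w_0,\eta_0,\dots,\eta_{k-1}$, and let $\E_k:=\E[\,\cdot\mid\cF_k]$. Then
\begin{equation}\label{eq:step}
w_{k+1}=w_k-\alpha\nabla L(w_k)+\xi(w_k,\eta_k),\qquad
\xi(w,\eta):=\alpha\bigl(\nabla L(w)-\nabla_w\hat L(w,\eta)\bigr).
\end{equation}
Moments such as $\E\xi$ are taken over $\eta$ with $w$ fixed. The following assumption is used in
the non-degenerate case. It is implied by \cite[Assumption~3.2]{SSP}, whose first inequality at
$\eta=0$ gives the Lipschitz condition.

\begin{assumption}[Growth and moments]\label{ass:noise}
The gradient of $\Reg:=\frac12\Delta_\eta\hat L(\cdot,0)$ is locally Lipschitz. There is $p\ge1$
such that, for $w$ in any compact set and all $\eta\in\R^d$,
\[
|\nabla_w\nabla^2_\eta\hat L(w,\eta)-\nabla_w\nabla^2_\eta\hat L(w,0)|\le C_2(|\eta|+|\eta|^p).
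\]
For $3\le j\le2p+4$ we have $\E|\zeta|^j=o(\sigma^2)$; if $C_2=0$, then $O(\sigma^2)$ is enough.
\end{assumption}

\subsection{Zero-loss set and limit map}\label{sec:gamma}

Let $\phi(x,t)$ be the flow of $-\nabla L$. It exists for all $t\ge0$, since the energy identity
gives $|\phi(x,t)-x|^2\le tL(x)$.

\begin{assumption}[Loss manifold and attractive neighbourhood]\label{ass:mfd}
The set $\Gamma:=\{L=0\}$ is a $C^2$ submanifold of $\R^m$, on which $\nabla^2L$ has rank
$m-\dim\Gamma$. On an open set $U\supset\Gamma$ the limit $\Phi(x):=\lim_{t\to\infty}\phi(x,t)$
exists and defines a map $\Phi\in C^2(U;\Gamma)$.
\end{assumption}

All of this, including the regularity of $\Phi$, is assumed in both theorems of~\cite{SSP}; see
Assumption~3.5 and Definition~3.7 there.

\begin{lemma}[Properties of the limit map]\label{l:Phi}
Under Assumption~\ref{ass:mfd} the following hold.
\begin{enumerate}
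\item[(a)] $\partial\Phi\,\nabla L=0$ on $U$. On $\Gamma$ we have $\Phi=\mathrm{id}$ and
$\partial\Phi=P$.
\item[(b)] Let $q$ be continuous on a compact set $K'\subset U$, with $q\le0$ on $K'\cap\Gamma$.
If $\lambda_n\to\infty$, then $q-\lambda_n|\nabla L|^2\le o(1)$ uniformly on $K'$.
\item[(c)] If $x_n\to x$ in $U$ and $S_n\to\infty$, then
$\sup_{t\ge S_n}|\phi(x_n,t)-\Phi(x_n)|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Differentiating $\Phi(\phi(x,t))=\Phi(x)$ at $t=0$ gives the first identity. Points of
$\Gamma$ minimize $L$, so $\nabla L=0$ and $\Phi=\mathrm{id}$ there. Hence for $y\in\Gamma$ the
matrix $\partial\Phi(y)$ is the identity on $T_y\Gamma$, and $T_y\Gamma\subset\ker\nabla^2L(y)$.
By the rank condition, the range of $\nabla^2L(y)$ is $T_y\Gamma^\perp$. Differentiating the first
identity at $y$ gives $\partial\Phi(y)\nabla^2L(y)=0$, so $\partial\Phi(y)$ vanishes on
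$T_y\Gamma^\perp$.

(b) A critical point $x\in U$ of $L$ satisfies $x=\Phi(x)\in\Gamma$. So for each $\delta>0$ the
function $|\nabla L|$ is bounded away from zero on the compact set $\{q\ge\delta\}$.

(c) Let $y=\Phi(x)$ and let $B\subset U$ be a closed ball centered at $y$. The function
$v=L+|\Phi-y|^2$ does not increase along the flow in $U$, and it vanishes only at $y$. Choose $S$
so that $\phi(x,S)$ lies in the open neighbourhood $B^\circ\cap\{v<\min_{\partial B}v\}$ of $y$.
For large $n$ so does $\phi(x_n,S)$, and then $\phi(x_n,t)\in B$ for all $t\ge S$. Since $B$ can
be arbitrarily small and $\Phi(x_n)\to y$, the claim follows.
\end{proof}

\subsection{Probabilistic tools}\label{sec:tools}

\begin{lemma}[Maximal inequality]\label{l:max}
For each $n$ let $s>0$, let $(V_k)$ be non-negative and adapted, and let $N$ be a stopping time.
Suppose that $V_0\Rightarrow0$ and
\[
\E_kV_{k+1}\le(1+Cs)V_k+o(s)\qquad\text{on }\{k<N\}.
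\]
Then $\max_{k\le N\wedge T/s}V_k\Rightarrow0$ for every $T>0$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and let $\tau=N\wedge\inf\{k:V_k\ge\delta\}$. By induction,
$\E_0V_{k\wedge\tau}\le e^{CT}(V_0+o(1))$ for $k\le T/s$. By Markov's inequality, the probability
given $\cF_0$ that the maximum reaches $\delta$ is at most
$1\wedge\delta^{-1}e^{CT}(V_0+o(1))$. Now take expectations.
\end{proof}

The next two standard facts are needed in the degenerate case only.

\begin{enumerate}
\item[(T)] \emph{Tightness} \cite[Ch.~3, Theorem~8.6, Remark~8.7, Theorem~10.2]{EK}. Let $X_n$
have paths in $D$ and be adapted to $(\cH^n_t)$, with $(X_n(t))_n$ tight for each $t$. Suppose
that for each $T$ we have $\E[|X_n(t)-X_n(s)|^2\mid\cH^n_s]\le C(t-s)+o(1)$, uniformly in
$s\le t\le T$. Then $(X_n)$ is relatively compact in distribution. If moreover the largest jump on
each $[0,T]$ tends to zero in probability, all limit points are continuous.
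\item[(R)] \emph{Representation} \cite[Ch.~II, Theorem~7.1$'$]{IW}. Let $M$ be a continuous local
martingale with $M(0)=0$ and $\langle M\rangle_t=\int_0^t\Psi\Psi^\top\dd s$, for a predictable
$m\times r$ matrix process $\Psi$. Then $M=\int\Psi\dd B$ for an $r$-dimensional Brownian motion
$B$ on an extension of the probability space.
\end{enumerate}

\subsection{Initial layer and localization}\label{sec:layer}

From now on $w_0$ takes values in $U$ and $w_0\Rightarrow W_0\in U$. Let $h=h_n>0$ be the time
assigned to one step, and fix a compact set $K\subset U$. The shifted process and the exit time
of~\cite{SSP} are
\begin{equation}\label{eq:Yn}
\begin{aligned}
Y_n(t)&:=y_{\lfloor t/h\rfloor},\qquad& y_k&:=w_k-\phi(w_0,\alpha k)+\Phi(w_0),\\
\mu_n&:=h\nu,& \nu&:=\inf\{k\ge0:y_k\notin K^\circ\}.
\end{aligned}
\end{equation}
In both theorems we shall have
\begin{equation}\label{eq:standing}
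\alpha\to0,\qquad h=o(\alpha),\qquad |\E\xi|+\E|\xi|^2=O(h).
\end{equation}

\begin{lemma}[Initial layer]\label{l:layer}
Under Assumption~\ref{ass:mfd} and~\eqref{eq:standing} there are integers $k_n$ with $hk_n\to0$
such that
\[
\max_{k\le k_n}|y_k-y_0|\Rightarrow0\qquad\text{and}\qquad
\sup_{k\ge k_n}|y_k-w_k|\Rightarrow0 .
\]
\end{lemma}

\begin{proof}
The difference $e_k:=y_k-y_0=w_k-\phi(w_0,\alpha k)$ is the error of a perturbed Euler scheme. Fix
$R,S>0$. Let $N=0$ if $|w_0|>R$, and otherwise let $N$ be the first $k$ with $|e_k|\ge1$ or
$\alpha k\ge S$. For $k<N$ the iterate and the flow lie in a fixed ball, so
$e_{k+1}=e_k+O(\alpha|e_k|+\alpha^2)+\xi(w_k,\eta_k)$, with an $\cF_k$-measurable middle term.
Therefore
\[
\E_k|e_{k+1}|^2\le(1+C\alpha)|e_k|^2+O(\alpha^2+h)\qquad\text{on }\{k<N\}.
\]
Lemma~\ref{l:max} with $s=\alpha$ gives $\max_{k\le N\wedge S/\alpha}|e_k|\Rightarrow0$. If this
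maximum is below $1$ and $|w_0|\le R$, then $N\ge S/\alpha$. As $R$ is arbitrary and $w_0$ is
tight, $\max_{k\le S/\alpha}|e_k|\Rightarrow0$ for each $S$. The same then holds for
$S=S_n\to\infty$ growing slowly enough, and we may require $S_nh/\alpha\to0$. Put
$k_n=\lfloor S_n/\alpha\rfloor$. Since $y_k-w_k=\Phi(w_0)-\phi(w_0,\alpha k)$, the second claim
follows from Lemma~\ref{l:Phi}(c), applied to almost surely convergent copies of the initial
data.
\end{proof}

\paragraph{Cutoff.}
Choose $r_0>0$ with $K':=K+\overline B(0,r_0)\subset U$, and $\chi\in C_c^\infty(U;[0,1])$ equal
to $1$ near $K'$. A single step of unbounded noise may leave $U$, so we work with
\[
\tL:=\chi L+1-\chi,\qquad \tPhi:=\chi\Phi .
\]
These are $C^2$ on $\R^m$, constant outside a compact set, and equal to $L$ and $\Phi$ near $K'$.
The function $\tL$ equals $1$ outside $\supp\chi$, and its zeros lie in $\Gamma\cap\{\chi=1\}$. By
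compactness,
\begin{equation}\label{eq:coercive}
|w-\tPhi(w)|+\dist(w,\Gamma)\to0\qquad\text{as }\tL(w)\to0 .
\end{equation}

\paragraph{Stopping.}
Let $G$ be the event that $\nu>k_n$ and $\sup_{k\ge k_n}|y_k-w_k|\le r_0$. The supremum depends
only on $w_0$, so $G\in\cF_{k_n}$. From now on $N$ is the stopping time equal to $\nu$ on $G$ and
to $k_n$ on $G^c$. By construction and Lemma~\ref{l:layer},
\begin{gather}
w_k\in K'\quad\text{for }k_n\le k<N,\label{eq:inK}\\
y_0\in K\cap\Gamma\quad\text{and}\quad w_{k_n}-y_0\Rightarrow0\quad\text{on }G,\label{eq:start}\\
\mu_n\Rightarrow0\quad\text{and}\quad\sup_t|Y_n^{\mu_n}(t)-y_0|\Rightarrow0
\quad\text{on }G^c.\label{eq:offG}
\end{gather}
The last line holds because $\Prob(G^c\cap\{\nu>k_n\})\to0$.

\paragraph{Exit times of limit points.}
If $(Y,\mu)$ is a limit point of $(Y_n^{\mu_n},\mu_n)$ in $D\times[0,\infty]$ and $Y$ is
continuous, then almost surely
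\begin{equation}\label{eq:exit}
Y(t)\in K\ \text{ for }t<\mu,\qquad\text{and}\qquad \mu\ge\inf\{t\ge0:Y(t)\notin K^\circ\}.
\end{equation}
Indeed, pass to almost surely convergent copies, for which the paths converge locally uniformly.
We have $Y_n(t)\in K$ for $t<\mu_n$, and $Y_n(\mu_n)\notin K^\circ$ if $\mu_n<\infty$. Both
conditions pass to the limit, since $K$ and the complement of $K^\circ$ are closed.

\section{Main Results}

\subsection{Non-degenerate case}

\begin{theorem}[Convergence in the non-degenerate case]\label{th:A}
Let Assumptions~\ref{ass:noise} and~\ref{ass:mfd} hold, let $\alpha_n,\sigma_n\to0$, and let
$w_0^n\Rightarrow W_0\in U$. For compact $K\subset U$ define $Y_n$ and $\mu_n$ by~\eqref{eq:Yn}
with $h=\alpha_n\sigma_n^2$. Then $(Y_n^{\mu_n},\mu_n)$ is relatively compact in distribution in
$D\times[0,\infty]$. For every limit point $(Y,\mu)$, almost surely $Y$ is a continuous path in
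$\Gamma$, $\mu\ge\inf\{t\ge0:Y(t)\notin K^\circ\}$, and
\begin{equation}\label{eq:ODE}
Y(t)=\Phi(W_0)-\int_0^{t\wedge\mu}(P\nabla\Reg)(Y(s))\dd s .
\end{equation}
\end{theorem}

\begin{remark}[Comparison with {\cite[Theorem~4.1]{SSP}}]\label{rem:A}
The conclusions are the same. The hypothesis $\sup_{k\le1/h}\alpha|\eta_k|^{p+2}\Rightarrow0$ made
there is not needed. The proof also gives~\eqref{eq:track}, which holds along the whole sequence.
\end{remark}

\begin{proof}
\emph{Part 1: Moments of one step.} Taylor expansion in $\eta$ gives
\[
-\xi/\alpha=\partial_\eta\nabla_w\hat L(w,0)\,\eta
+\tfrac12\partial_\eta^2\nabla_w\hat L(w,0)[\eta\otimes\eta]
+O\bigl(C_2(|\eta|^3+|\eta|^{p+2})\bigr).
\]
In particular $|\xi|\lesssim\alpha(|\eta|+|\eta|^{p+2})$, so that
$\E|\xi|^2\lesssim\alpha^2\sigma^2$. Since $\E\eta=0$ and $\E\,\eta\otimes\eta=\sigma^2I$,
\begin{equation}\label{eq:momA}
\E\xi=h\,b(w)+o(h),\qquad \E|\xi|^2=o(h),
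\end{equation}
where $b:=-\nabla\Reg$ is locally Lipschitz. Thus~\eqref{eq:standing} holds.

\medskip\noindent
\emph{Part 2: The Lyapunov estimate.} The vector field $F:=\chi\,\partial\Phi\,b$ is Lipschitz
with compact support. On the closed submanifold $\Gamma$ it equals the tangent field $\chi Pb$.
Hence the solution of $\dot Z_n=F(Z_n)$, $Z_n(0)=y_0$, exists for all time and stays in $\Gamma$.
The points $z_k:=Z_n(hk)$ satisfy $z_{k+1}-z_k=hF(z_k)+O(h^2)$, and on $G$ they lie in
$\supp\chi$. Set
\[
V(w,z):=\tL(w)+|\tPhi(w)-z|^2,\qquad V_k:=1_GV(w_k,z_k).
\]
The second derivatives of $V$ are bounded for $w\in\R^m$ and bounded $z$.

Let $k_n\le k<N$ and write $(w,z)=(w_k,z_k)$. Then $w\in K'$ by~\eqref{eq:inK}, and
$\nabla_wV\cdot\nabla L=|\nabla L|^2$ by Lemma~\ref{l:Phi}(a). Taylor's formula,
\eqref{eq:step}, and~\eqref{eq:momA} give
\[
\E_kV_{k+1}-V_k\le-(\alpha-C\alpha^2)|\nabla L|^2+h\,\nabla L\cdot b
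+2h\,(\Phi(w)-z)\cdot(F(w)-F(z))+o(h).
\]
Now use $|F(w)-F(z)|\lesssim|w-\Phi(w)|+|\Phi(w)-z|$ and Young's inequality. For large $n$,
\[
\E_kV_{k+1}\le(1+Ch)V_k
+h\Bigl(\nabla L\cdot b+C|w-\Phi(w)|^2-\frac{\alpha}{2h}|\nabla L|^2\Bigr)+o(h).
\]
The first two terms in the bracket vanish on $\Gamma$, and $\alpha/h\to\infty$. By
Lemma~\ref{l:Phi}(b) the bracket is at most $o(1)$. Also $V_{k_n}\Rightarrow0$,
by~\eqref{eq:start} and $hk_n\to0$. Lemma~\ref{l:max}, started at $k_n$, gives
$\max_{k_n\le k\le N\wedge T/h}V_k\Rightarrow0$. By~\eqref{eq:coercive}, the maximum of
$|w_k-z_k|$ over the same range tends to zero in probability on $G$. With Lemma~\ref{l:layer},
\eqref{eq:offG}, and $|Z_n(t)-y_0|\lesssim t$, we obtain
\begin{equation}\label{eq:track}
\sup_{t\le T\wedge\mu_n}|Y_n(t)-Z_n(t)|\Rightarrow0\qquad\text{for every }T>0.
\end{equation}

\medskip\noindent
\emph{Part 3: Limit points.} The path $Z_n$ is a continuous function of $w_0$. So
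$Z_n\Rightarrow Z$, the solution of $\dot Z=F(Z)$ with $Z(0)=\Phi(W_0)$. Since $[0,\infty]$ is
compact, $(Z_n,\mu_n)$ is relatively compact. Stopping a continuous path is continuous in the path
and the time jointly. By~\eqref{eq:track}, therefore, $(Y_n^{\mu_n},\mu_n)$ is relatively compact
and its limit points have the form $(Z^\mu,\mu)$. Finally~\eqref{eq:exit} gives the bound on
$\mu$, and shows that $Z(t)\in K\cap\Gamma$ for $t<\mu$. There $F=-P\nabla\Reg$, which
proves~\eqref{eq:ODE}.
\end{proof}

\subsection{Degenerate case}

We now take $\hat L$ as in \cite[Definition~4.6]{SSP}. Writing $\eta=(\eta^1,\dots,\eta^d)$, this
means
\begin{equation}\label{eq:deg}
\hat L(w,\eta)=L(w)+\sum_if_i(w)\eta^i+\sum_{i<j}H_{ij}(w)\eta^i\eta^j+g(\eta),
\end{equation}
with $f,H,g$ of class $C^3$ and $g(0)=0$. Given $\sigma_0\ge0$, let $\beta(w)$ be the matrix with
columns $\nabla f_i(w)$, $1\le i\le d$, and $\sigma_0\nabla H_{ij}(w)$, $i<j$. Put
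$\Sigma:=\beta\beta^\top$. In place of Assumption~\ref{ass:noise} we only require
\begin{equation}\label{eq:Lind}
\E[\zeta^2;\ \alpha\zeta^2>r]=o(\sigma^2)\qquad\text{for every }r>0 .
\end{equation}

\begin{theorem}[Convergence in the degenerate case]\label{th:B}
Let Assumption~\ref{ass:mfd}, \eqref{eq:deg}, and~\eqref{eq:Lind} hold, let $\alpha_n\to0$ and
$\sigma_n\to\sigma_0\ge0$, and let $w_0^n\Rightarrow W_0\in U$. For compact $K\subset U$ define
$Y_n$ and $\mu_n$ by~\eqref{eq:Yn} with $h=\alpha_n^2\sigma_n^2$. Then $(Y_n^{\mu_n},\mu_n)$ is
relatively compact in distribution in $D\times[0,\infty]$. For every limit point $(Y,\mu)$,
almost surely $Y$ is a continuous path in $\Gamma$, $\mu\ge\inf\{t\ge0:Y(t)\notin K^\circ\}$, and
\begin{equation}\label{eq:SDE}
Y(t)=\Phi(W_0)+\int_0^{t\wedge\mu}(P\beta)(Y(s))\dd B_s
+\frac12\int_0^{t\wedge\mu}\partial^2\Phi[\Sigma](Y(s))\dd s
\end{equation}
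for a standard Brownian motion $B$ on an extension of the probability space.
\end{theorem}

\begin{remark}[Comparison with {\cite[Theorem~4.7]{SSP}}]\label{rem:B}
Equation~\eqref{eq:SDE} is the equation given there, provided that the contractions involving $H$
in the noise and in $\Sigma$ count each pair $i<j$ once. The covariance in~\eqref{eq:momB} forces
this reading.

The standing moment condition \cite[Assumption~3.2]{SSP} includes $\E\zeta^4=O(\sigma^2)$. This
implies~\eqref{eq:Lind}, whose left-hand side is at most $\alpha\E\zeta^4/r$. The statement of
\cite[Theorem~4.7]{SSP} itself lists only the condition
\begin{equation}\label{eq:maxcond}
\alpha\sup_{k\le1/h}|\eta_k|^2\Rightarrow0 .
\end{equation}
Taken alone, \eqref{eq:maxcond} does not imply~\eqref{eq:SDE}. Appendix~\ref{app} gives a
counterexample and the correct limit in that generality.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:B}]
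\emph{Part 1: Moments of one step.} We claim that for every $r>0$
\begin{equation}\label{eq:momB}
\E\xi=o(h),\qquad \E\,\xi\otimes\xi=h\Sigma(w)+o(h),\qquad \E[|\xi|^2;\ |\xi|>r]=o(h).
\end{equation}
The monomials $\eta^i$ and $\eta^i\eta^j$, $i<j$, are centered and uncorrelated, with variances
$\sigma^2$ and $\sigma^4$. This gives the first two relations. For the third, note that
$|\xi|\lesssim\alpha(1+|\eta|^2)$. So there is $r'>0$ such that, for large $n$, $|\xi|>r$ forces
$\alpha(\eta^l)^2>r'$ for some $l$. On the latter event the square of each monomial has
expectation $o(\sigma^2)$. If the monomial contains $\eta^l$, this follows from~\eqref{eq:Lind}
and independence. Otherwise it follows from independence and
$\Prob(\alpha\zeta^2>r')\to0$. This proves~\eqref{eq:momB}, and with it~\eqref{eq:standing}. No
other property of the law of $\xi$ is used below.

Put $\cA u:=\frac12\partial^2u[\Sigma]$. The remaining parts are applications of the following
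lemma, which is proved at the end of the section.

\begin{lemma}[Test-function inequality]\label{l:key}
Let $u\in C^2(\R^m)$ be constant outside a compact set, with $\nabla u\cdot\nabla L\ge0$ on $K'$.
Let $q$ be continuous on $K'$, with $\cA u\le q$ on $K'\cap\Gamma$. Then
$u_n:=u+\sqrt\alpha\,\tL$ satisfies
\[
\E_ku_n(w_{k+1})-u_n(w_k)\le h\,q(w_k)+o(h)\qquad\text{on }\{w_k\in K'\}.
\]
\end{lemma}

\noindent
\emph{Part 2: Confinement.} Take $u=\tL^2$ and $q=0$; this is allowed because $\nabla^2(L^2)=0$
on $\Gamma$. By~\eqref{eq:inK} and~\eqref{eq:start}, Lemma~\ref{l:max} applies to $1_Gu_n(w_k)$,
started at $k_n$. It gives $\max_{k_n\le k\le N\wedge T/h}\tL(w_k)\Rightarrow0$ on $G$. Let
$k(t):=\lfloor t/h\rfloor\vee k_n$ and $\cH^n_t:=\cF_{k(t)}$, and define the adapted process
\[
X_n(t):=\tPhi(w_{k(t)\wedge N})\ \text{ on }G,\qquad X_n(t):=y_0\ \text{ on }G^c .
\]
It is uniformly bounded on $G$ and constant in time on $G^c$. By~\eqref{eq:coercive},
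Lemma~\ref{l:layer}, and~\eqref{eq:offG},
\begin{equation}\label{eq:XY}
\sup_{t\le T}\bigl(|X_n(t)-Y_n^{\mu_n}(t)|+\dist(X_n(t),\Gamma)\bigr)\Rightarrow0 .
\end{equation}
Moreover $hN=\mu_n$ on $G$, and both tend to zero on $G^c$. We may thus replace
$(Y_n^{\mu_n},\mu_n)$ by $(X_n,hN)$.

\medskip\noindent
\emph{Part 3: Tightness.} For $\psi\in C^2(\R^m)$ let $\cG\psi:=\cA(\psi\circ\tPhi)$, a bounded
continuous function. Take $u=\pm\psi\circ\tPhi$ and $q=\pm(\cG\psi)\circ\Phi$; this is allowed by
Lemma~\ref{l:Phi}(a). Sum the two inequalities over $k(s)\le k<k(t)\wedge N$. The terms
$\sqrt\alpha\,\tL$ telescope to $O(\sqrt\alpha)$, and writing the sum as an integral costs
$O(h+hk_n)$. Hence, uniformly in $s\le t\le T$,
\begin{equation}\label{eq:mart}
\E\Bigl[\psi(X_n(t))-\psi(X_n(s))-\int_{s\wedge hN}^{t\wedge hN}\cG\psi(X_n(v))\dd v
\Bigm|\cH^n_s\Bigr]=o(1).
\end{equation}
Use this for $\psi(x)=x_i$ and $\psi(x)=|x|^2$ in the identity
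$|x'-x|^2=|x'|^2-|x|^2-2x\cdot(x'-x)$. The result is
$\E[|X_n(t)-X_n(s)|^2\mid\cH_s^n]\le C(t-s)+o(1)$. The jumps of $X_n$ are
$O(\alpha+|\xi(w_k,\eta_k)|)$ with $k_n\le k<N$. By~\eqref{eq:momB}, the probability that
$|\xi|>r$ in one of these steps before time $T$ is at most $(T/h)\,o(h)$. So by (T) the sequence
$(X_n,hN)$ is relatively compact, and every limit point $(Y,\mu)$ has continuous paths. These lie
in $\Gamma$ by~\eqref{eq:XY}, start from $\Phi(W_0)$, and satisfy~\eqref{eq:exit}.

\medskip\noindent
\emph{Part 4: Identification of the limit.} Multiply~\eqref{eq:mart} by a bounded continuous
function of finitely many of the $\cH^n_s$-measurable variables $(X_n(v),v\wedge hN)$, $v\le s$,
and take expectations. The expression in brackets is uniformly bounded, so we may pass to the
limit. This shows that $\psi(Y(t))-\psi(Y(0))-\int_0^{t\wedge\mu}\cG\psi(Y)\dd s$ is a martingale
for the filtration generated by $(Y(t),t\wedge\mu)$. Being continuous, it is also a martingale for
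the usual augmentation, in which $\mu$ is a stopping time. For $s<\mu$ we have
$Y(s)\in K\cap\Gamma$, where the chain rule gives
\[
\cG\psi=\tfrac12\nabla\psi\cdot\partial^2\Phi[\Sigma]+\tfrac12\partial^2\psi[P\Sigma P].
\]
The choices $\psi(x)=x_i$ and $\psi(x)=x_ix_j$ now show that
$M(t):=Y(t)-Y(0)-\frac12\int_0^{t\wedge\mu}\partial^2\Phi[\Sigma](Y)\dd s$ is a continuous
martingale with $\langle M\rangle_t=\int_0^{t\wedge\mu}(P\Sigma P)(Y)\dd s$. Fact (R) with
$\Psi(s)=1_{\{s\le\mu\}}(P\beta)(Y(s))$ gives~\eqref{eq:SDE}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Let $\omega$ be the modulus of continuity of $\nabla^2u$; it is bounded and $\omega(0+)=0$. Expand
$u$ to second order in the increment $\Delta=-\alpha\nabla L+\xi$. The remainder is at most
\[
\omega(|\Delta|)|\Delta|^2\lesssim\alpha^2|\nabla L|^2+\omega(C\alpha+|\xi|)\,|\xi|^2 .
\]
Splitting at $|\xi|=r$ and using~\eqref{eq:momB}, we see that the last term has expectation at
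most $C\omega(2r)h+o(h)$ for every $r>0$, hence $o(h)$. Therefore
\[
\E_ku(w_{k+1})-u(w_k)=-\alpha\nabla u\cdot\nabla L+h\cA u+O(\alpha^2|\nabla L|^2)+o(h),
\]
with the right-hand side evaluated at $w_k$. The same expansion holds for $\tL$. Adding
$\sqrt\alpha$ times the latter gives, for large $n$,
\[
\E_ku_n(w_{k+1})-u_n(w_k)\le hq+h\Bigl(\cA u-q-\frac{\alpha^{3/2}}{2h}|\nabla L|^2\Bigr)+o(h).
\]
Since $\alpha^{3/2}/h=\alpha^{-1/2}\sigma^{-2}\to\infty$, the bracket is at most $o(1)$ by
Lemma~\ref{l:Phi}(b).
\end{proof}

\section{Examples}

Parts~2 and~3 of the proof of Theorem~\ref{th:A} see the noise only through~\eqref{eq:momA}. They
therefore also apply to noise that violates Assumption~\ref{ass:noise}.

\begin{example}[Bernoulli Dropout and DropConnect]
Let $\hat L\in C^3$ be arbitrary. Let $\zeta=-1$ with probability $\kappa\to0$, and
$\zeta=\kappa/(1-\kappa)=\sigma^2$ otherwise. With probability $1-O(\sigma^2)$ no coordinate is
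dropped, and then $\eta=\sigma^2(1,\dots,1)$. With probability $\sigma^2+O(\sigma^4)$ only
coordinate $j$ is dropped, and then $\eta=-\mathrm e_j+O(\sigma^2)$. All other outcomes have total
probability $O(\sigma^4)$. Hence~\eqref{eq:momA} holds with $b=-\nabla\Reg$ for the $C^2$ function
\[
\Reg(w):=\sum_{j=1}^d\bigl(\hat L(w,-\mathrm e_j)-L(w)+\partial_{\eta^j}\hat L(w,0)\bigr).
\]
Under Assumption~\ref{ass:mfd} the conclusion of Theorem~\ref{th:A} follows, with this
regularizer. For DropConnect this is \cite[Proposition~5.5]{SSP}. The same formula covers
Bernoulli Dropout in networks of any depth with $C^3$ activation.
\end{example}

\section{Discussion and outlook}

\subsection{The role of the Hessian}

The rank condition in Assumption~\ref{ass:mfd} was used only to identify $\partial\Phi$ with $P$.
Without it, $\partial\Phi(y)$ still maps into $T_y\Gamma$, and both proofs go through with
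$\partial\Phi$ in place of $P$. This covers, for instance, the square of a loss satisfying
Assumption~\ref{ass:mfd}. It has the same limit map, although its Hessian vanishes on $\Gamma$.

\subsection{Rates of convergence}

Lemma~\ref{l:Phi}(b) and the choice of $k_n$ are qualitative, so the proofs give no rate, and none
is asserted in~\cite{SSP}. A rate would require quantitative versions of these two steps. That is
where a lower bound on the non-zero eigenvalues of $\nabla^2L$ would enter.

\appendix
\section{Auxiliary results}\label{app}

This appendix is not used in the proofs above. It describes what happens in the degenerate case
if only~\eqref{eq:maxcond} is assumed. Part of the variance may then be carried by events too rare
to occur in $O(1/h)$ steps. The fraction that remains is
\[
\theta_n:=\sigma^{-2}\,\E[\zeta^2;\ \alpha\zeta^2\le1]\in[0,1].
\]

\begin{proposition}[Loss of variance]
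In Theorem~\ref{th:B} replace~\eqref{eq:Lind} by~\eqref{eq:maxcond}. Along any subsequence with
$\theta_n\to\theta$, all conclusions hold with $f$ and $H$ replaced by $\sqrt\theta f$ and
$\theta H$ in the definition of $\beta$. Moreover, $\theta_n\to1$ if and only if~\eqref{eq:Lind}
holds.
\end{proposition}

\begin{proof}
Let $\pi(r):=\Prob(\alpha\zeta^2>r)$. By~\eqref{eq:maxcond} we have
$(1-\pi(r))^{\lfloor1/h\rfloor}\to1$, so $\pi(r)=o(h)$ for each $r>0$. Replace each noise
coordinate $\zeta$ by $\bar\zeta:=\zeta1_{\{\alpha\zeta^2\le1\}}$. With probability tending to
one, this does not change the first $T/h$ iterates. We have
\[
|\E\bar\zeta|\le\sigma\sqrt{\pi(1)}=o(\alpha\sigma^2),\qquad
\E\bar\zeta^2=\theta_n\sigma^2,\qquad
\E[\bar\zeta^2;\ \alpha\bar\zeta^2>r]\le\pi(r)/\alpha=o(\sigma^2).
\]
The mean of each truncated monomial, and of each product of two distinct ones, contains a factor
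$\E\bar\zeta$. Their second moments are $\theta_n\sigma^2$ and $\theta_n^2\sigma^4$. So Part~1 of
the proof of Theorem~\ref{th:B} gives~\eqref{eq:momB} with the modified $\beta$, and the rest of
that proof is unchanged. Finally, \eqref{eq:Lind} at $r=1$ says that $\theta_n\to1$. Conversely,
$\E[\zeta^2;\ \alpha\zeta^2>r]\le(1-\theta_n)\sigma^2+\pi(r)/\alpha$.
\end{proof}

\begin{example}[The case $\theta=0$ occurs]
On $\R^2$ take the label-noise loss $\hat L(x,\eta)=(x_2\cosh x_1-\eta)^2$. The quantity
$e^{-x_2^2/2}\sinh x_1$ is conserved by the gradient flow of $L$, so
\[
\Gamma=\{x_2=0\},\qquad U=\R^2,\qquad \Phi(x)=\bigl(\arsinh(e^{-x_2^2/2}\sinh x_1),\,0\bigr).
\]
On $\Gamma$ we have $\beta=(0,-2\cosh x_1)^\top$ and $\partial_2^2\Phi_1=-\tanh x_1$, so
\eqref{eq:SDE} reads $\dot Y_1=-\sinh2Y_1$. Let $\zeta=\pm\alpha^{-2}$ with probability
$\alpha^4/2$ each, and $\zeta=0$ otherwise, so that $\sigma=1$. With probability tending to one,
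the noise vanishes during the first $T/\alpha^2$ steps. Thus~\eqref{eq:maxcond} holds, but the
limit started at $(1,0)$ is constant and does not solve~\eqref{eq:SDE}.
\end{example}

\end{document}
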